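# The Time Needed to Learn Stationary Correlated Equilibria in Constrained General-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a repeated game with $K$ agents, uncoupled no-regret learning reaches an $\varepsilon$-correlated equilibrium in $O(\varepsilon^{-2}\log K)$ stages. We determine how this time changes for stationary correlated equilibria of discounted stochastic games with fixed numbers of states and actions. Without constraints, a model-free uncoupled algorithm needs $2^{O(1/\varepsilon^2)}\log K$ stages. Every uncoupled procedure needs $2^{\Omega(1/\varepsilon^2)}$ stages when $K\ge\varepsilon^{-2}$, even with two states, two actions and known dynamics. A second state thus changes the optimal convergence rate to $\Theta(1/\sqrt{\log T})$. If $n$ agents have cost constraints, the time at a fixed small accuracy is $2^{\Theta(n)}$, up to a factor $\log K$. This lower bound already holds with one state, three power levels and a private average-power budget. All bounds are unconditional.

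## I. INTRODUCTION

### A. Research Background

Correlated equilibria (CE) of repeated games can be learned quickly by *uncoupled* procedures, in which no agent knows the utilities of the others [2]. With a fixed number of actions, $O(\varepsilon^{-2}\log K)$ stages suffice for $K$ agents and accuracy $\varepsilon$; see also [3]. Nash equilibria, in contrast, need $2^{\Omega(K)}$ stages [4].

Multi-agent reinforcement learning has long sought the same advantage in stochastic games, where the natural target is a *stationary* CE. CE-$Q$ [5] solves a CE problem at each update. Value iteration of this kind can fail to produce a stationary equilibrium [6]. Hakami and Dehghan [1] proposed CNR$Q$, an uncoupled scheme that combines no-regret learning, $Q$-learning and Lagrange multipliers, with the aim of also handling cost constraints. Their analysis is asymptotic and gives no rate, and we do not use it. It leaves a basic question: how fast can any uncoupled scheme reach a stationary CE?

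Later work has approached this question from two sides. Polynomial learning guarantees are known for nonstationary equilibria [7], [8], and other equilibrium notions are studied in [9], [10]. On the negative side, computing a stationary coarse CE is PPAD-hard [8], [11], [12]. So is computing a constrained CE when costs depend on the opponents' actions [13]. These results concern computation. Their hard instances have short descriptions, which agents could exchange quickly, so they do not bound the number of stages.

The number of stages is governed by communication complexity [14], [15]. The known exponential bounds of this type include those for Nash equilibria and Brouwer fixed points [4], [16], [17]. We have found no published bound of this type for stationary CE, and no published determination of the optimal rate.

### B. Contributions and Outline

Table I summarizes the results. The constants $c,C>0$ do not depend on $K$ or $n$. In the last row they may depend on $\varepsilon$.

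TABLE I
STAGES NEEDED BY THE BEST UNCOUPLED PROCEDURE

| Games | Lower bound | Upper bound |
|---|---|---|
| One state, no constraints (known) | | $C\varepsilon^{-2}\log K$ |
| Two or more states, no constraints, $K\ge\varepsilon^{-2}$ | $2^{c/\varepsilon^2}$ | $2^{C/\varepsilon^2}\log K$ |
| $n$ constrained agents, fixed small $\varepsilon$ | $2^{cn}$ | $2^{Cn}\log K$ |

- We give a model-free algorithm. An agent that barely affects the transitions needs only a crude estimate of its continuation values. The algorithm refines each agent's estimate as evidence of its influence accumulates. We show that $O(\varepsilon^{-2})$ bits of precision suffice for the whole population.

- We prove a matching lower bound. A small congestion term prevents any correlation device from hiding the influence of $\varepsilon^{-2}$ agents on a single transition probability. The bound holds even for coarse CE.

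- We show that constraints are a separate and worse obstacle. A private power budget, the type of constraint in the uplink model of [1], rules out every convergence rate that is uniform in the number of agents.

Several ingredients are borrowed. The fact that few independent agents can influence a common signal is from [18], [19]. Inverse-gap weighting is from [20], [21]. The minimax use of multiplicative weights follows Blackwell's approach, as in [22]. The budget construction implements the PURIFY gate of [23]. Both lower bounds reduce from the fixed-point problem of [17].

Section II gives the model and the theorems. Section III describes the algorithm, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. CONSTRAINED GENERAL-SUM STOCHASTIC GAME

A game has the following elements.

- **Agents and actions.** There are $K\ge2$ agents, each with an action set $A$ of size $m\ge2$. An action profile is $\boldsymbol a=(a_k,\boldsymbol a_{-k})$.

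- **States.** There are $S$ states, an initial distribution $\nu$, a transition law $P(s'|s,\boldsymbol a)$ and a discount factor $\rho\in(0,1)$.

- **Utilities and constraints.** Agent $k$ has a utility $u_k(s,\boldsymbol a)\in[0,1]$. Each agent in a public set $\mathcal N$ of size $n$ also has a cost $c_k(s,\boldsymbol a)\in[0,1]$ and a public bound $D_k$. For the other agents, put $c_k=0$.

- **Stationary joint policies.** A policy $\pi$ assigns a distribution $\pi_s$ on $A^K$ to each state $s$. At every stage a referee draws a profile from $\pi_s$ and tells each agent its own component.

### A. Individual Agent's Control Problem

Suppose that all agents other than $k$ obey the referee. A *deviation* of $k$ is any randomized rule that chooses actions from the past and the current state and recommendation. Let $U_k$ and $C_k$ be the expectations of $(1-\rho)\sum_{t\ge0}\rho^tu_k$ and $(1-\rho)\sum_{t\ge0}\rho^tc_k$ under obedience, starting from $\nu$. Let $U_k'$ and $C_k'$ be the same quantities under a deviation. As in [24], constraints are imposed from the initial distribution.

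We assume ergodicity and a strong Slater condition.

**(A1)** $P(s'|s,\boldsymbol a)\ge\tau$ for all $s,\boldsymbol a,s'$.

**(A2)** Against every stationary policy, each $k\in\mathcal N$ has a deviation with $C_k'\le D_k-\zeta$.

Throughout, $S,m,\rho,\nu$, $0<\tau\le1/(4S)$ and $0<\zeta\le1/3$ are fixed. Constants, including those in $O(\cdot)$, may depend on them.

For $\lambda\in[0,1]$, define the Lagrangian $\ell_k^\lambda=(1-\lambda)u_k+\lambda(1-c_k)$. Unconstrained agents always have $\lambda=0$. For $v\in[0,1]^S$, put

$$Q_k^{\lambda,v}(s,\boldsymbol a)=(1-\rho)\ell_k^\lambda(s,\boldsymbol a)+\rho\sum_{s'}P(s'|s,\boldsymbol a)v(s'),$$

$$R_{k,s}(\pi;\lambda,v)=\max_{\varphi:A\to A}\mathbb E_{\boldsymbol a\sim\pi_s}\big[Q_k^{\lambda,v}(s,\varphi(a_k),\boldsymbol a_{-k})-Q_k^{\lambda,v}(s,\boldsymbol a)\big].\tag{1}$$

The regret $R_{k,s}$ is convex in $\pi$. It is $2$-Lipschitz in $(\lambda,v)$ for the sup norm.

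**Lemma I.** *Let $v$ be the normalized discounted value vector of $\pi$ for the reward $\ell_k^\lambda$. From any initial state, a deviation that produces the play $(s_t,\boldsymbol a_t)_{t\ge0}$ increases this value by*

$$\mathbb E\sum_{t\ge0}\rho^t\big[Q_k^{\lambda,v}(s_t,\boldsymbol a_t)-v(s_t)\big]\le\frac{\max_sR_{k,s}(\pi;\lambda,v)}{1-\rho}.\tag{2}$$

***Proof.*** The left side telescopes to $\mathbb E(1-\rho)\sum_t\rho^t\ell_k^\lambda(s_t,\boldsymbol a_t)-v(s_0)$. We have $v(s)=\mathbb E_{\pi_s}Q_k^{\lambda,v}(s,\cdot)$. Given the past and the current state, the deviation applies a random map $\varphi$ to the recommendation. Each bracket therefore has conditional mean at most $R_{k,s_t}$. ∎

### B. System-Wide Objective and Learning Time

**Definition 1.** *A stationary policy is an $\varepsilon$-CE if:*

- *each $k\notin\mathcal N$ has $U_k'\le U_k+\varepsilon$ for every deviation;*
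- *each $k\in\mathcal N$ has $C_k\le D_k+\varepsilon$, and has $U_k'\le U_k+\varepsilon$ for every deviation with $C_k'\le D_k$.*

**Definition 2.** *In an* uncoupled procedure, *each agent chooses its action using the public history of states and action profiles, its own realized utilities and costs, and randomness. After $T$ stages the procedure outputs a stationary policy as a function of the public history. Let $T(K,n,\varepsilon)$ be the least $T$ for which some procedure outputs an $\varepsilon$-CE with probability at least $2/3$ in every game satisfying (A1) and (A2).*

CNR$Q$ is such a procedure, with the state-wise empirical frequency as its output. As in [15], actions may carry messages and local computation is not counted.

### C. Main Results

There are positive constants $c,C,\varepsilon_0,K_0$ for which the following hold whenever $0<\varepsilon\le\varepsilon_0$.

**Theorem I.** *If $S\ge2$ and $K\ge K_0$, then*

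$$2^{c\min\{K,\varepsilon^{-2}\}}\le T(K,0,\varepsilon)\le\varepsilon^{-C}\,2^{C\min\{K,\varepsilon^{-2}\}}\log K.$$

**Theorem II.** *For all $S\ge1$ and $0\le n\le K$,*

$$T(K,n,\varepsilon)\le\varepsilon^{-Cn}\,2^{C/\varepsilon^2}\log K.$$

*If $m\ge3$ and $n\ge K_0$, then $T(K,n,\varepsilon)\ge2^{cn}$. This lower bound holds even when each cost depends only on the agent's own action.*

Both lower bounds remain true if each agent knows $P$ and its own functions $u_k,c_k$ in advance, and if the agents share randomness.

By Theorem I, for a large constant $C'$ and $C'\log T\le K\le2^{\sqrt T}$, the best accuracy attainable in $T$ stages without constraints is $\Theta(1/\sqrt{\log T})$.

## III. LEARNING STATIONARY CORRELATED EQUILIBRIA

Fix $\eta\le1/(4m)$ with $1/\eta$ an integer. We will take $\eta$ to be a small constant multiple of $\varepsilon$.

### A. Building Blocks

*1) Probes.* Each agent $k$ fixes, for every state $s$, a mixed action $x_{k,s}$ whose entries are at least $\eta/4$. The agents play these independently for $N$ stages. For each $s$ and $b\in A$, agent $k$ considers the stages at which it played $b$ in state $s$. It averages its utility, its cost and the indicator vector of the next state over those stages.

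The samples are i.i.d. Every stage after the first supplies one with conditional probability at least $\tau\eta/4$. By the Chernoff–Hoeffding bounds, $N=\mathrm{poly}(1/\eta)\log(K/\beta)$ stages make all these averages, for all agents, accurate to within $\eta^2$ with probability at least $1-\beta$. We then call the probe *accurate*.

*2) The local rule.* For $x\in\Delta(A)$ and a family $p=(p(b))_{b\in A}$ of distributions on states, define

$$\mathrm{Var}_x(p)=\sum_bx(b)\Big\|p(b)-\sum_ax(a)p(a)\Big\|_2^2 .$$

For $q\in[0,1]^A$, $w\in[-1,1]^S$ and $\varphi:A\to A$, write $g(b)=q(b)+\langle w,p(b)\rangle$ and

$$L_{\varphi,w}(x;q,p)=\sum_ax(a)\big[g(\varphi(a))-g(a)\big]-\frac{\|w\|_2^2}{4\eta}\mathrm{Var}_x(p).\tag{3}$$

Here $w$ represents an error in the continuation values.

The local rule has $J=\eta^{-5}$ steps. It keeps multiplicative weights on the pairs $(\varphi,w)$, with $w$ on the $\eta^2$-grid of $[-1,1]^S$. At step $j$ it does the following.

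- Among the $x$ with all entries at least $\eta/2$, it finds one that minimizes the maximum over $(q,p)$ of the weighted average of (3).
- It rounds this $x$ to a distribution $x_j$ whose entries are multiples of $\eta^2$, moving each entry by at most $\eta^2$.
- It receives $(q_j,p_j)$ and updates the weights with the rewards $L_{\varphi,w}(x_j;q_j,p_j)$.

*3) Runs.* A run takes as input a multiplier $\hat\lambda_k$ and a vector $\hat v_k\in[0,1]^S$ for each agent. Each agent keeps one copy of the local rule per state.

At step $j$, the agents probe the mixed actions $x_{k,s,j}$ proposed by these copies. Agent $k$ feeds copy $s$ with its estimates of $Q_k^{\hat\lambda_k,\hat v_k}(s,b,\cdot)$ and $P(\cdot|s,b,\cdot)$, both averaged over the opponents' mixed actions. The policy of the run is

$$\pi_s=\frac1J\sum_{j=1}^J\bigotimes_kx_{k,s,j}.$$

Let $p_{k,s,j}(b)$ be the true law of the next state when $k$ plays $b$ in state $s$ during probe $j$. The *influence* of $k$ in the run is

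$$\sigma_k=\sum_s\frac1J\sum_j\mathrm{Var}_{x_{k,s,j}}(p_{k,s,j}).$$

Accurate probes determine $\sigma_k$ to within $O(\eta^2)$. Agent $k$ subtracts this error bound from its estimate, rounds down to a multiple of $\eta^2$, and truncates at zero. The result satisfies $\sigma_k-O(\eta^2)\le\hat\sigma_k\le\sigma_k$.

At the end of the run, each agent uses its actions to broadcast $\hat\sigma_k$, its mixed actions, and its estimated mean utility and cost under each $\pi_s$. Agent 1 also broadcasts an estimate of the transition matrix under $\pi$. Estimates are rounded to precision $\eta^2$, keeping the matrix stochastic. All agents broadcast simultaneously, so this takes $\mathrm{poly}(1/\eta)$ stages.

### B. Proposed Algorithm

The algorithm in Table II replaces the slow $Q$-value and multiplier iterations of [1] by a tree of runs and one fixed-point calculation. Put $H=S/\eta^2$.

TABLE II
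LEARNING BY INFLUENCE-DRIVEN REFINEMENT

> **1)** Tile $[0,1]^{\mathcal N}$ by closed cubes of side $\eta$. For each cube, let $\hat\lambda$ be its center and grow a tree of depth $H$ by steps 2–4.
>
> **2)** A node carries, for each agent $k$, a number $z_k\ge0$ and a closed dyadic cube $B_k\subseteq[0,1]^S$ of side $2^{-\lfloor z_k\rfloor}$. At the root, $z_k=0$.
>
> **3)** At a node of depth less than $H$, perform a run with input $\hat\lambda_k$ and $\hat v_k=$ the center of $B_k$. Abort if $\sum_k\hat\sigma_k>S$. Otherwise put $z_k'=z_k+\hat\sigma_k/S$.
>
> **4)** Whenever $\lfloor z_k'\rfloor>\lfloor z_k\rfloor$, split $B_k$ into its $2^S$ dyadic subcubes. Create one child, carrying $z'$, for every joint choice of subcubes. If nothing is split, there is one child.
>
> **5)** A leaf defines a *cell* $\Gamma$: the product of its multiplier cube and its cubes $B_1,\dots,B_K$. Let $\pi^\Gamma$ be the state-wise average of the policies of the $H$ runs above the leaf.
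>
> **6)** Output $\pi^\mu=\sum_\Gamma\mu(\Gamma)\pi^\Gamma$, where $\mu$ is the fixed point defined in IV.C.

## IV. CONVERGENCE ANALYSIS

We first bound the regret of one run, then that of a cell, and finally that of the output. Lemmas III and IV assume that all probes are accurate.

### A. Regret of a Run

**Lemma II.** *For every sequence $(q_j,p_j)$, every $\varphi$ and every $w\in[-1,1]^S$, the local rule satisfies*

$$\frac1J\sum_jL_{\varphi,w}(x_j;q_j,p_j)\le O(\eta).$$

***Proof.*** First fix $(q,p)$. Let $b^*$ maximize $q$, and put $\Delta_b=q(b^*)-q(b)$. Set $x(b)=\eta/(m\eta+\Delta_b)$ for $b\ne b^*$, and give the remaining mass, which is at least $1/m$, to $b^*$. Then for every $b$,

$$x(b)\ge\eta/2,\qquad \eta/x(b)\le m\eta+\Delta_b,\qquad\sum_ax(a)\Delta_a\le m\eta .$$

Let $e(b)=\langle w,p(b)-\sum_ax(a)p(a)\rangle$. By the AM–GM and Cauchy–Schwarz inequalities,

$$e(b)\le\frac{\eta}{x(b)}+\frac{x(b)e(b)^2}{4\eta}\le m\eta+\Delta_b+\frac{\|w\|_2^2}{4\eta}\mathrm{Var}_x(p).$$

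Also $g(b)-\sum_ax(a)g(a)=-\Delta_b+\sum_ax(a)\Delta_a+e(b)$. Hence this one $x$ gives $L_{\varphi,w}(x;q,p)\le2m\eta$ for all $\varphi$ and $w$.

The function $\mathrm{Var}_x(p)$ is concave in $x$ and convex in $p$. Every weighted average of the functions (3) is therefore convex in $x$ and concave in $(q,p)$. By the minimax theorem, the $x$ found at step $j$ keeps this average at most $2m\eta$ for all $(q,p)$.

The functions (3) are bounded by $O(1/\eta)$ and are $O(1/\eta)$-Lipschitz in $x$ and $w$. Rounding $x$ and restricting $w$ to the grid thus cost $O(\eta)$. The average regret of multiplicative weights is $O(\eta^{-1}\sqrt{\log(1/\eta)/J})=O(\eta)$. ∎

**Lemma III.** *In every run, $\sum_k\hat\sigma_k\le S$. Moreover, for all $k$, $s$ and $v\in[0,1]^S$,*

$$R_{k,s}(\pi;\hat\lambda_k,v)\le O(\eta)+\frac{S}{4\eta}\|v-\hat v_k\|_\infty^2\,\hat\sigma_k.\tag{4}$$

***Proof.*** Fix $s$ and $j$, and let $f(\boldsymbol a)=P(\cdot|s,\boldsymbol a)$. The actions in a probe are independent. The vectors $\mathbb E[f|a_k]-\mathbb Ef$ are therefore mutually orthogonal projections of $f-\mathbb Ef$. Bessel's inequality gives

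$$\sum_k\mathrm{Var}_{x_{k,s,j}}(p_{k,s,j})\le\mathbb E\|f\|_2^2\le1 .$$

Thus $\sum_k\hat\sigma_k\le\sum_k\sigma_k\le S$.

For (4), apply Lemma II to copy $s$ of agent $k$, with $w=\rho(v-\hat v_k)$. The corresponding $g(b)$ at step $j$ is within $O(\eta^2)$ of the mean of $Q_k^{\hat\lambda_k,v}(s,b,\cdot)$ under the opponents' mixed actions. Since $\pi_s$ averages the product distributions of the probes, the first term of (3) averages to the expectation in (1), up to $O(\eta^2)$. The average of the estimated variances is at most $\hat\sigma_k+O(\eta^2)$. Finally, $\|w\|_2^2\le S\|v-\hat v_k\|_\infty^2$. ∎

### B. Size and Accuracy of the Trees

**Lemma IV.** *Each tree has at most $2^{SH}$ leaves, and the cells cover $[0,1]^{\mathcal N}\times[0,1]^{KS}$. For every cell $\Gamma$ and every $(\lambda,v)\in\Gamma$,*

$$R_{k,s}(\pi^\Gamma;\lambda_k,v_k)\le O(\eta)\quad\text{for all }k,s.\tag{5}$$

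***Proof.*** Each level increases $\sum_kz_k$ by at most one. At a leaf, the box $\prod_kB_k$ therefore has volume at least $2^{-SH}$. The leaf boxes of a tree tile $[0,1]^{KS}$, which proves the first two claims.

Fix a leaf and an agent $k$. Let $z^0,\dots,z^H$ be the values of $z_k$ along the path to the leaf. At depth $h$, the point $v_k$ lies in a cube of side $2^{-\lfloor z^h\rfloor}$, so it is within $2^{-z^h}$ of the center. The influence reported at that depth is $S(z^{h+1}-z^h)$. By (4), convexity and $|\lambda_k-\hat\lambda_k|\le\eta$,

$$R_{k,s}(\pi^\Gamma;\lambda_k,v_k)\le O(\eta)+\frac{S^2}{4\eta H}\sum_{h<H}4^{-z^h}(z^{h+1}-z^h).$$

The increments of $z^h$ are at most one, so the sum is at most $4\int_0^\infty4^{-z}dz<4$. Since $H=S/\eta^2$, the last term is at most $S\eta$. ∎

### C. The Fixed Point and the Upper Bounds

Let $\mu$ be a distribution on cells. The mean utilities, mean costs and transition matrix of $\pi^\mu$ are linear in $\mu$, so the broadcasts determine them to within $O(\eta)$. Use these public estimates to compute:

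- the value vector $\hat V_k(\mu,\lambda_k)\in[0,1]^S$ for the reward $\ell_k^{\lambda_k}$;
- the discounted cost $\hat C_k(\mu)$ from $\nu$.

Both are continuous functions, and both are within $O(\eta)$ of the true quantities.

Map $(\mu,\lambda,v)$ to the set of all $(\mu',\lambda',v')$ such that:

- $\mu'$ is supported on cells that contain $(\lambda,v)$;
- for $k\in\mathcal N$, $\lambda_k'$ maximizes $\lambda_k'(\hat C_k(\mu)-D_k)$ over $[0,1]$;
- $v_k'=\hat V_k(\mu,\lambda_k)$ for all $k$.

The cells are closed and cover the domain. The correspondence therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(\mu,\lambda,v)$. The correspondence is public, so all agents can select the same fixed point by an agreed rule.

**Proof of the upper bounds in Theorems I and II.** Suppose that all probes are accurate. By (5) and convexity, $R_{k,s}(\pi^\mu;\lambda_k,v_k)=O(\eta)$. The vector $v_k$ is within $O(\eta)$ of the true value vector. Lemma I thus gives a number $\delta=O(\eta)$ such that $|\hat C_k-C_k|\le\delta$ and every deviation satisfies

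$$(1-\lambda_k)(U_k'-U_k)+\lambda_k(C_k-C_k')\le\delta.\tag{6}$$

For unconstrained agents this is the required inequality, and it holds from every initial state.

Now let $k\in\mathcal N$, and take $\eta$ small enough that $\delta\le\zeta/4$. If $\lambda_k>0$, the fixed-point condition gives $C_k\ge D_k-\delta$. Applying (6) to the deviation in (A2) then gives $\lambda_k\zeta\le1-\lambda_k+2\delta$. Hence $1-\lambda_k\ge\zeta/4$, which is also true when $\lambda_k=0$.

In particular $\lambda_k<1$, so $\hat C_k\le D_k$ and $C_k\le D_k+\delta$. A deviation with $C_k'\le D_k$ has $\lambda_k(C_k'-C_k)\le\delta$. By (6), it gains at most $8\delta/\zeta$. The output is therefore an $\varepsilon$-CE for a suitable $\eta=\Theta(\varepsilon)$.

There are at most $\Pi=\eta^{-n}H2^{SH}J$ probes. The abort rule enforces this count even if some probe is inaccurate. With $\beta=1/(3\Pi)$, all probes are accurate with probability at least $2/3$. The total number of stages is at most

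$$\Pi\cdot\mathrm{poly}(1/\eta)\log(K\Pi)\le\varepsilon^{-Cn}2^{C/\varepsilon^2}\log K .$$

This proves the upper bound of Theorem II, and that of Theorem I for $K\ge\varepsilon^{-2}$.

For $K<\varepsilon^{-2}$ and $n=0$, the agents instead play each of the $m^K$ profiles for $K\,\mathrm{poly}(1/\varepsilon)$ stages. They broadcast their utilities and estimate $P$, all to within a small multiple of $\varepsilon$. They then output a stationary Nash equilibrium of the estimated game, which exists by [25]. Values under all policies and deviations change by $O(1)$ times the estimation error, so the output is an $\varepsilon$-CE. This takes $2^{O(K)}\mathrm{poly}(1/\varepsilon)$ stages. ∎

## V. LOWER BOUNDS

### A. Reduction from a Fixed-Point Problem

In this section $\|x\|^2=\frac1d\sum_ix_i^2$ for $x\in\mathbb R^d$. We use the Concatenation Brouwer bound of Ganor, Karthik and Pálvölgyi ([17], Corollary 1.3 with $p=2$).

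**Fact.** *There are constants $L,\delta_0>0$ with the following property. Let $d$ be even, and let $F:[0,1]^d\to[0,1]^d$ be $L$-Lipschitz for $\|\cdot\|$. Alice knows the first $d/2$ coordinate functions of $F$, and Bob knows the rest. Any bounded-error randomized protocol that finds $x$ with $\|F(x)-x\|\le\delta_0$ uses $2^{\Omega(d)}$ bits.*

Put $\gamma=\min\{1,\delta_0^2/(L+1)^2\}$. A bar denotes an expectation, and $\bar F=\mathbb EF(X)$.

**Lemma V.** *If a random vector $X\in[0,1]^d$ satisfies*

$$\frac1d\sum_i\mathbb E|X_i-\bar F_i|\le\gamma,\tag{7}$$

*then $\|F(\bar X)-\bar X\|\le\delta_0$.*

***Proof.*** We have $\mathbb E\|X-\bar X\|^2\le\mathbb E\|X-\bar F\|^2\le\gamma$. Hence $\|\bar X-\bar F\|\le\sqrt\gamma$ and $\|F(\bar X)-\bar F\|\le L\sqrt\gamma$. ∎

Each construction below turns $F$ into a game with $O(d)$ agents, divided into blocks $i=1,\dots,d$. The utilities in block $i$ depend on $F$ only through $F_i$. Everything else is public, including a function $X(\boldsymbol a)$. We will show that every approximate equilibrium yields (7).

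Given a $T$-stage procedure, Alice and Bob simulate their own blocks, exchange the actions at each stage, and sample transitions with shared randomness. Both then know the output policy, and hence $\bar X$. This uses $O(Td)$ bits, so $T\ge2^{\Omega(d)}$.

Further agents with zero utility and cost, and no effect on the others, can be simulated without communication. Further actions can be added as duplicates of existing ones.

### B. Two States without Constraints

We use constants $M$ and $R\ge4$, to be chosen below, and put $\delta=\rho/R^2$. There are $K=2dM$ agents with actions $\pm1$. For each $i\le d$ and $j\le M$ there is a *primary* agent $(i,j)$ and its *twin*. Put

$$X_i=\frac1M\#\{j:a_{(i,j)}=+1\},\qquad Z=\sum_ka_k,\qquad Z_{-k}=Z-a_k .$$

For a primary agent $k=(i,j)$, let $X^{(k)}$ be $X$ evaluated with $a_k$ replaced by $+1$. Define $w_k=F_i(X^{(k)})-j/M$, and give the twin the function $-w_k$. No $w_k$ depends on $a_k$. The Lipschitz condition gives $|F_i(X^{(k)})-F_i(X)|\le L/M$.

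Let $\psi$ be truncation to $[-1,1]$. In state 0, the rewards and transitions are

$$r_k=w_k-\delta a_k\,\psi\Big(\frac{Z_{-k}}{\sqrt K}\Big),\qquad P(0|0,\boldsymbol a)=\frac12+\frac14\psi\Big(\frac{Z}{R\sqrt K}\Big).\tag{8}$$

In state 1, rewards are zero and each of the two states follows with probability $1/2$. The utilities are $u_k=(r_k+2)/4$. If $S>2$, replace state 1 by $S-1$ equally likely copies. Assumption (A1) holds.

The idea is that an agent with $\bar w_k>0$ prefers state 0, and so prefers action $+1$. This incentive has size $1/\sqrt K$ only while $Z$ stays in the linear range of the transition probability. The term in $\delta$ keeps it there.

**Lemma VI.** *Let $\pi$ be an $\varepsilon$-CE with $\varepsilon\le\rho\delta/(16\sqrt K)$, and take expectations under $\pi_0$. Let $t_k$ be the sign of $\bar w_k$, with ties broken oppositely for twins. Then*

$$\frac1K\sum_k|\bar w_k|\,\mathbb P(a_k\ne t_k)\le\frac{18}R.\tag{9}$$

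***Proof.*** Measure values in units of $r_k$, and let $\bar p=\mathbb EP(0|0,\boldsymbol a)\in[1/4,3/4]$. Subtracting the Bellman equations of the two states gives

$$V_k(0)-V_k(1)=\frac{(1-\rho)\bar r_k}{1-\rho(\bar p-1/2)} .$$

Up to an additive constant, the $Q$-function in state 0, divided by $1-\rho$, is therefore

$$r_k+\theta\,\bar r_k\,\psi\Big(\frac Z{R\sqrt K}\Big),\qquad\theta=\frac{\rho}{4-4\rho(\bar p-1/2)}\in[\rho/5,\,1/3].\tag{10}$$

Let $G_k$ be the mean increase in (10) when $k$ replaces its recommendation by $t_k$. Consider the deviation that plays $t_k$ in state 0. Every stage after the first is in state 0 with probability at least $1/4$. By the identity in Lemma I, if $G_k>0$ this deviation gains at least $\rho G_k/4$. Since $u_k=(r_k+2)/4$, we get

$$G_k\le16\varepsilon/\rho\le\delta/\sqrt K .$$

We now bound $\sum_kG_k$ from below. Twins have opposite signs, so $\sum_kt_k=0$. Since $\psi$ is $1$-Lipschitz, the total increase in the rewards $r_k$ is

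$$\delta\sum_k(a_k-t_k)\psi\Big(\frac{Z_{-k}}{\sqrt K}\Big)\ge\delta Z\psi\Big(\frac Z{\sqrt K}\Big)-2\delta\sqrt K .$$

The second term of (10) increases by $\theta\,\bar r_kt_k\,\mathbb 1\{a_k\ne t_k\}\,\Delta_k$, where

$$\Delta_k=\psi\Big(\frac{Z_{-k}+1}{R\sqrt K}\Big)-\psi\Big(\frac{Z_{-k}-1}{R\sqrt K}\Big)\in\Big[0,\frac2{R\sqrt K}\Big].$$

On the event $E=\{|Z|\le R\sqrt K/2\}$ we have $\Delta_k=2/(R\sqrt K)$. Also $\bar r_kt_k\ge|\bar w_k|-\delta$. Summing over $k$ gives

$$\delta\,\mathbb E\Big[Z\psi\Big(\frac Z{\sqrt K}\Big)\Big]+\frac{2\theta}{R\sqrt K}\sum_k|\bar w_k|\,\mathbb P(a_k\ne t_k,\,E)\le\Big(3+\frac{2\theta}R\Big)\delta\sqrt K\le4\delta\sqrt K .$$

Both terms on the left are nonnegative. Outside $E$ we have $Z\psi(Z/\sqrt K)=|Z|>R\sqrt K/2$, so the first term gives $\mathbb P(E^c)\le8/R$. The second gives

$$\frac1K\sum_k|\bar w_k|\,\mathbb P(a_k\ne t_k,\,E)\le\frac{2\delta R}\theta\le\frac{10}R .$$

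Since $|\bar w_k|\le1$, adding these two bounds proves (9). ∎

**Proof of the lower bound in Theorem I.** Put $\beta=\gamma/6$. Choose $M\ge\max\{6/\gamma,\,2L/\beta\}$ and $R=216/(\beta\gamma)$.

Call a primary agent $k=(i,j)$ *clear* if $|\bar F_i-j/M|>\beta$. In that case $t_k$ is the sign of $\bar F_i-j/M$, and $|\bar w_k|\ge\beta/2$. Each block has at most $2\beta M+1$ primary agents that are not clear. Hence

$$|X_i-\bar F_i|\le2\beta+\frac2M+\frac1M\sum_{j:\,(i,j)\text{ clear}}\mathbb 1\{a_{(i,j)}\ne t_{(i,j)}\}.$$

Take expectations, average over $i$, and apply (9). The left side of (7) is at most $2\beta+2/M+72/(\beta R)\le\gamma$.

Given a population size $K$ and an accuracy $\varepsilon$, take the largest even $d$ with

$$2dM\le\min\{K,\,(\rho\delta/16\varepsilon)^2\}.$$

Use this game on $2dM$ of the agents. Section V.A gives $T\ge2^{\Omega(d)}=2^{\Omega(\min\{K,\varepsilon^{-2}\})}$. ∎

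The deviations in Lemma VI can ignore the recommendations altogether, because actions are irrelevant in state 1. Theorem I therefore also holds for stationary coarse CE.

### C. Private Power Budgets

Take one state. Each agent chooses a power $a\in\{0,1,3\}$ subject to $\mathbb Ea\le1$. Formally $c_k=a_k/3$ and $D_k=1/3$, and power 0 gives (A2).

A *gate* is an agent that reads a bit $y$ determined by the other agents' actions. Its utility is $0$ for power 0, $1/16$ for power 1, and $y$ for power 3. Its output bit is $o=\mathbb 1\{a\ne1\}$.

**Lemma VII.** *Suppose that a gate satisfies Definition 1 with $\varepsilon=0$. Then $\bar o\le16\bar y$. If $\bar y\ge1/2$, then $\bar o=1$.*

***Proof.*** Let $p_b=\mathbb P(a=b)$. Always playing power 1 is feasible, so $1/16\le p_1/16+\bar y$. This is the first claim.

Now suppose that $\bar y\ge1/2$ and $p_1>0$. The budget gives $p_3\le1/3$, so

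$$\mathbb P(y=1\mid a\ne3)\ge\frac{1/2-p_3}{1-p_3}\ge\frac14 .$$

Some $b\in\{0,1\}$ thus has $p_b>0$ and $\mathbb P(y=1|a=b)\ge1/4$. For small $t>0$, use private randomization to move mass $t$ from recommendation $b$ to power 3. Move a disjoint mass $(3-b)t$ from recommendation 1 to power 0. The mean power is unchanged, and the utility rises by at least

$$\frac t4-\frac{bt}{16}-\frac{(3-b)t}{16}=\frac t{16}>0 .$$

This is a contradiction. ∎

A *mirrored gate* negates both its input and its output. It has $1-\bar o\le16(1-\bar y)$, and $\bar o=0$ whenever $\bar y\le1/2$.

A *purifier* feeds one input $y$ into two chains of two agents each. By Lemma VII, their final outputs are almost surely as follows.

- A gate followed by a mirrored gate outputs 1 if $\bar y\ge1/2$, and 0 if $\bar y\le1/32$.
- A mirrored gate followed by a gate outputs 0 if $\bar y\le1/2$, and 1 if $\bar y\ge31/32$.

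So at least one output is always deterministic. Both are 0 if $\bar y\le1/32$, and both are 1 if $\bar y\ge31/32$.

A *block* is a complete binary tree of purifiers of depth $h$, in which each output feeds the next purifier. Let $\xi$ be the fraction of ones among its $2^h$ final outputs.

**Lemma VIII.** *For each $\beta>0$ there are $h$ and $\varepsilon>0$ with the following property. If all agents of a block with input $y$ satisfy Definition 1 at accuracy $\varepsilon$, then:*

*(a) $\mathbb E|\xi-\bar\xi|\le\beta$;*

*(b) $\bar y\le1/32$ implies $\bar\xi\le\beta$, and $\bar y\ge31/32$ implies $\bar\xi\ge1-\beta$.*

***Proof.*** Choose $2^{-h}<\beta$, and first let $\varepsilon=0$. A purifier with deterministic input has deterministic outputs, and any purifier has at most one random output. At most one final output is therefore random, so $\mathbb E|\xi-\bar\xi|\le2^{-h}$. In the two cases of (b), $\xi$ is almost surely 0 or 1 respectively.

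The equilibrium conditions of the block depend only on the joint law of $y$ and the block's actions. This law lives on a fixed finite set. If no $\varepsilon>0$ worked, we could take a convergent sequence of counterexamples with $\varepsilon\to0$.

The limit satisfies the budgets. Any deviation feasible in the limit, mixed with an arbitrarily small probability of power 0, is eventually feasible along the sequence. The limit therefore satisfies Definition 1 exactly. This contradicts the first paragraph. ∎

**Proof of the lower bound in Theorem II.** Choose $\beta>0$ with $34\beta+32L\sqrt\beta\le\gamma$, and take $h$ and $\varepsilon$ from Lemma VIII. Use $d$ blocks. Let $X_i$ be the value of $\xi$ in block $i$, and give that block the input

$$y_i=\mathbb 1\{F_i(X)>X_i\}.$$

The two agents that read $y_i$ do not produce final outputs, so their actions do not affect it.

In an $\varepsilon$-CE, part (a) gives $\mathbb E\|X-\bar X\|^2\le\beta$. It follows that

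$$\mathbb E\|F(X)-\bar F\|^2\le\mathbb E\|F(X)-F(\bar X)\|^2\le L^2\beta .$$

The numbers $e_i=\mathbb E|F_i(X)-\bar F_i|+\mathbb E|X_i-\bar X_i|$ thus have average at most $L\sqrt\beta+\beta$.

Suppose that $\bar F_i-\bar X_i>32e_i$. Markov's inequality gives $\bar y_i\ge31/32$. By part (b), $\bar X_i\ge1-\beta$, and hence $\bar F_i-\bar X_i\le\beta$. The opposite sign is handled in the same way. In all cases $|\bar F_i-\bar X_i|\le\beta+32e_i$. The left side of (7) is therefore at most

$$2\beta+32(L\sqrt\beta+\beta)\le\gamma .$$

Each block has a constant number of agents, so we may take $d=\Theta(n)$. Section V.A gives $T\ge2^{\Omega(n)}$.

For $S>1$, make the transitions uniform and the utilities independent of the state. No deviation changes the discounted state frequencies. Averaging $\pi_s$ with these frequencies turns an $\varepsilon$-CE into an $\varepsilon$-CE of the one-state game, and the same argument applies. ∎

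This bound uses the agents' ability to react to recommendations. With one state and private costs, a coarse equilibrium is easy to learn: each agent minimizes external regret over its own feasible mixed actions (cf. [26]).

## VI. CONCLUSIONS

We determined the exponent of the time that uncoupled agents need to reach a stationary CE. Without constraints it is $\Theta(\min\{K,\varepsilon^{-2}\})$, up to additive terms $O(\log(1/\varepsilon)+\log\log K)$. Markovian dynamics thus make high accuracy expensive, but at any fixed accuracy the time remains logarithmic in the population. Constraints remove this property: at a fixed small accuracy the exponent is linear in the number of constrained agents, even for private budgets. These limits apply to CNR$Q$ and to every other uncoupled scheme.

Some questions remain. Our bounds for constrained agents differ by a factor $\log(1/\varepsilon)$ in the exponent as $\varepsilon\to0$, and we have not optimized the dependence on $S$, $m$ and $\rho$. The lower bounds are worst-case over utilities. They do not decide the two-level Shannon-rate uplink game of [1].
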